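# Bounded Ratio Group Testing by Halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ items are defective with known positive probabilities, whose sum is $P$. We give a deterministic, zero-error, adaptive algorithm that finds all defectives with at most $1+P(1+\log_2 m)$ noiseless tests on average. When the probabilities have bounded ratio, one inequality turns this into the main bound of the notes [1], with the same constants. The proof uses no Shannon–Fano code, no Kraft inequality and no independence. It also closes a gap, since the earlier argument omits one test per defective. A second short argument gives the bound $1+\sum_i p_i\log_2(1/p_i)+2P$ without any ratio condition.

## 1 Bounded Ratios

**Definition 1.1 (Testing Problem).** *Each item $i\in\{1,\dots,m\}$ is defective with known probability $p_i>0$, and the joint distribution is arbitrary. A test of a set is positive exactly when the set contains a defective. An algorithm chooses its tests adaptively and must identify every defective. We write $T$ for the number of tests, $U$ for the number of defectives, and*

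$$P=\mathbb EU=\sum_i p_i,\qquad H(p)=-\sum_i p_i\log p_i .$$

*All logarithms are to base 2.*

**Condition 1.** *The probabilities have $C$-bounded ratio if $p_i\le Cp_j$ for every $i$ and $j$.*

**Theorem 1.1.** *There is a deterministic algorithm with*

$$\mathbb ET\le 1+P(1+\log m). \tag{1}$$

*If Condition 1 holds, the same algorithm satisfies*

$$\mathbb ET\le (1+P\log P)+P(\log C+1)+H(p). \tag{2}$$

For independent items, (2) is the main result of [1], namely its final Lemma 2.2. It also appears as Lemma 3.3 of Kealy, Johnson and Piechocki [2]. Summing it over groups gives equation (58) of [1].

### 1.1 Earlier work

The argument in [1, 2] finds one defective on a Shannon–Fano tree, retests the remaining items, and repeats. It bounds the depth of the tree by some $\ell$ and counts $1+U\ell$ tests. With the retests, however, the count is $1+U(\ell+1)$. So that argument proves (2) only with an extra $P$ on the right, and Example 2.2 shows that its algorithm can violate (2). Doger and Ulukus [3] quote the overall bound of [2] with a coefficient that is larger by one, which agrees with this correction.

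Halving goes back to Sobel and Groll [4], and its repeated use on pools whose size is a power of two is due to Hwang [5]. Our arrangement of one or two items per box is the usual optimal tree for a uniform distribution; see Aldridge [6, Algorithm 6]. Overlapping tests have been used to improve on halving, for example by Allemann [7]. Damaschke, Sheikh Muhammad and Triesch [8] study the average cost of finding a defective and verifying that it is the only one. We have not found Lemma 2.1, or the accounting of Lemma 2.2, in this literature.

## 2 Searching by Halving

The first observation is that a bound of the form (2) gains nothing from a tree adapted to the probabilities.

**Lemma 2.1.** *Under Condition 1,*

$$P\log m\le P\log P+P\log C+H(p).$$

*Proof.* For each $i$ we have $P\ge mp_i/C$, so $\log m\le\log P+\log C-\log p_i$. Multiply by $p_i$ and sum. □

Thus (1) implies (2).

Ordinary halving finds a defective in $\lceil\log m\rceil$ tests, and one more test shows whether any remain. This gives $T\le 1+U(2+\log m)$. Together with Lemma 2.1, it already proves (2) with the extra $P$, which is as much as the argument of [1, 2] establishes. To get (2) itself we must remove the cost of rounding $\log m$ up. We do this by sometimes asking whether other defectives remain *before* the last halving step.

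Write $m=n+r$, where $n=2^k$ and $0\le r<n$. Place the items in a row of $n$ boxes. Each of the last $r$ boxes holds two items, called its $a$ and its $b$, and every other box holds one. Call the last $\lceil n/4\rceil$ boxes *late* and the rest *early*.

Let $R$ be the set of items not yet reported as defective. Suppose a block of $2^j$ consecutive boxes contains a defective of $R$. To *halve* the block, test the items of $R$ in its left half. Keep that half if the test is positive, and the right half otherwise. After $j$ such tests we reach the leftmost box of the block that contains a defective of $R$.

> **Algorithm 1: Searching the boxes**
>
> **Data:** $m$ items, placed as above.
> **Result:** All the defectives.
>
> Test all the items, and stop if the test is negative. Otherwise repeat the following round.
>
> **Locate.** By halving, find the leftmost box containing a defective of $R$. If the previous round located a late box, start from the block of late boxes.
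>
> **Case A: the box is late and holds two items of $R$.**
> Test $R\setminus\{b\}$. If negative, report $b$ and stop.
> Test $R\setminus\{a\}$. If negative, report $a$ and stop.
> Test $\{a\}$. Report $a$ if positive, and $b$ otherwise.
>
> **Case B: otherwise.**
> If the box holds one item of $R$, report it. If it holds two, test $\{a\}$, and report $a$ if positive and $b$ otherwise.
> Then test the updated set $R$, and stop if negative.

Every round starts with a defective in $R$. In Case B the final test ensures this for the next round. In Case A we continue only if both $R\setminus\{a\}$ and $R\setminus\{b\}$ are positive, so a defective remains whichever item is reported. Also, once a late box has been located, no early box contains an unreported defective. Hence each round reports exactly one defective, and the algorithm stops exactly when none is left.

### 2.1 Counting round by round

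*Mark* both items of each early two-item box, and the item $a$ of each late two-item box. Let $M$ be the number of marked defectives.

**Lemma 2.2.** *For every set of defectives, Algorithm 1 uses $T\le 1+(k+1)U+M$ tests.*

*Proof.* Allow each round $k+1$ tests, plus one if it reports a marked item. To begin with, charge a full $k$ tests for every Locate step.

A round in Case B then costs $k+1$, or $k+2$ if the box holds two items of $R$. In the latter event the box is early, so both items are marked. A round that stops in Case A costs $k+1$ if it reports $b$, and $k+2$ if it reports the marked item $a$. All these rounds are within their allowance.

A round in Case A that does not stop costs $k+3$, which is at most two over its allowance. But if $k\ge2$, the next round searches only $n/4$ boxes, so it uses two tests fewer than we charged. This repays the excess.

If $k<2$, such a round occurs only when $m=3$ and both $a$ and $b$ are defective. It reports the marked item $a$, so its excess is one, and the next Locate step saves one test.

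Adding the initial test to the $U$ allowances gives the result. □

### 2.2 Counting on average

*Proof of Theorem 1.1.* There are $\min(r,\lceil n/4\rceil)$ late two-item boxes, so the number of marked items is

$$e=2r-\min(r,\lceil n/4\rceil)\le\max\left(r,\,2r-\frac n4\right)\le r+\frac{r^2}{n}=\frac{mr}{n}.$$

The second inequality follows from $(r-n/2)^2\ge0$. Put the $e$ least likely items in the marked places. Since $x\le\log(1+x)$ on $[0,1]$ by concavity,

$$\mathbb EM\le\frac em\,P\le\frac rn\,P\le P\log\left(1+\frac rn\right)=P(\log m-k).$$

Taking expectations in Lemma 2.2 gives (1), and Lemma 2.1 then gives (2). □

**Corollary 2.1.** *Let $N$ items be partitioned into groups $S_1,\dots,S_g$, each with $C$-bounded ratio, and put $P_t=\sum_{i\in S_t}p_i$. Then all defectives can be found with*

$$\mathbb ET\le\sum_{t=1}^g(1+P_t\log P_t)+(\log C+1)\sum_{i=1}^Np_i-\sum_{i=1}^Np_i\log p_i. \tag{3}$$

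*Proof.* Run Algorithm 1 on each group and add the bounds (2). □

This is equation (58) of [1].

**Example 2.1.** *Let every $p_i$ equal $K/N$, and use equal groups whose size $N/(K\alpha)$ is an integer dividing $N$. Then (3) is $K\log(N/K)+(1+\alpha-\log\alpha)K$. The second coefficient is smallest at $\alpha=1/\ln2$, where it is below $1.92$.*

The next example is not needed for the proof. It shows that the algorithm of [1, 2] had to be changed.

**Example 2.2.** *Take $24$ independent items, each defective with probability $p$, so that $C=1$. The right side of (2) is $1+24(1+\log24)p<1+134.1\,p$.*

*Consider the algorithm of [1, 2] on any binary tree, when there is exactly one defective. The $24$ leaf depths sum to at least $8\cdot4+16\cdot5=112$. A retest is needed at every leaf except the one reached by negative answers alone. Therefore*

$$\mathbb ET\ge1+(112+23)\,p(1-p)^{23},$$

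*which exceeds (2) for small $p$.*

## 3 Searching by Weight

The notes [1] end by asking whether (3) can be brought down to $H(p)$ plus a constant multiple of the expected number of defectives. An additive $1$ is unavoidable, because some test must be made however small the probabilities are. Allowing for this, and asking about the number of tests rather than the expression (3), Doger and Ulukus [3, eq. (29)] obtained $\mathbb ET\le1+H(p)+4P$ for independent items with $p_i<1/2$.

We lower their $4$ to $2$. Like them, we pool the most likely items first and return unresolved items to the list, as in [5]. The change is to round the probabilities to powers of two before forming the pools, so that the pools fill exactly. The interval layout is the standard construction of a prefix code.

Put $\ell_i=\lfloor\log(1/p_i)\rfloor$ and $w_i=2^{-\ell_i}$, so that $p_i\le w_i<2p_i$.

> **Algorithm 2: Searching by weight**
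>
> **Data:** A list of the items, in non-increasing order of $w_i$.
> **Result:** All the defectives.
>
> While the list is non-empty, lay its items end to end from $0$ as half-open intervals of lengths $w_i$. Test the pool of items lying in $[0,1)$.
>
> **If negative,** delete the pool from the list.
>
> **If positive,** halve $[0,1)$ repeatedly, testing the items in the left half each time, until the interval kept is that of one item. Report this item and delete it from the list.

**Theorem 3.1.** *For any probabilities $p_i>0$ and any joint distribution, Algorithm 2 finds all defectives with*

$$\mathbb ET\le1+H(p)+2P.$$

*Proof.* Each weight is a multiple of all later weights, so each item occupies a dyadic interval of length at most $1$. Two dyadic intervals are nested or disjoint. Hence no item straddles the point $1$, and no item is cut during halving. The interval kept always contains a defective item, so a positive pool ends by reporting some defective $i$. It costs $1+\ell_i$ tests in all.

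Every negative pool, except possibly the last, deletes weight exactly $1$. Thus

$$T\le1+\sum_iw_i+\sum_{i\text{ defective}}(1+\ell_i).$$

Put $x_i=w_i/p_i\in[1,2)$, so that $\ell_i=-\log p_i-\log x_i$. Then

$$\mathbb ET\le1+H(p)+\sum_ip_i\,(1+x_i-\log x_i).$$

Finally, $x-\log x\le1$ on $[1,2]$, by the concavity inequality used in Section 2.2. □

Theorem 3.1 gives a second proof of (2) whenever $CP\ge2$. We leave open whether (2) holds for arbitrary probabilities with the term $P\log C$ deleted. Theorem 3.1 shows that it does when $P\ge2$.
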